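# Settling a Skill Ecosystem: The Worst-Case Convergence Exponent of Context Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM agent must divide a finite context window among skills that help or hinder one another. SkillSmith (Wei et al., 2026) does this by replicator dynamics, and its main theorem states that utility increases and that limit points are stationary. Later work on mirror descent gives convergence to a single point, at a speed governed by an unspecified Łojasiewicz exponent. We determine how that exponent grows with the number $n$ of skills: the worst-case rate is $t^{-1/\nu_n}$ with $\nu_n=2^{\Theta(n)}$. The upper bound $\nu_n\le 8(8n+5)^2\,5^n$ holds for all effects, costs and initial allocations, both for the flow and for Hedge. For the lower bound $\nu_n\ge 2^{\lfloor n/4\rfloor+1}-2$, we construct a sparse library with equal costs and only one KKT point, on which almost every trajectory has exactly the corresponding rate. *The allocation always settles, but four more skills can halve its convergence exponent.*

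## 1 Introduction

LLM agents keep many of their capabilities in skill libraries, of which only a part fits in context. SkillSmith (Wei et al., 2026) gives each skill a share of the window, converts shares into activations by a saturating map, and updates the shares by replicator dynamics. Its allocation theorem (Proposition 3.1 and Theorem A.2 there) shows that utility is nondecreasing and that every limit point is stationary.

The general theory of such dynamics has since advanced. Chen and So (2026) and Chen, Fan and So (2026) prove convergence of entropic mirror methods for broad classes of tame objectives, including at boundary limits. Salek and Hayashi (2026) obtain finite length in square-root coordinates for a related iteration. Convergence to a single point is therefore within reach of existing methods.

These results leave open how quickly a library of a given size settles. Three difficulties stand in the way.

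① **The utility is transcendental.** Activations are exponentials with arbitrary real rates, so exponent bounds for polynomials do not apply directly.

② **Limits can be degenerate.** Stationary points can form continua, and an absent skill can tie with the active ones.

③ **Hard instances are constrained.** The usual flat examples are sums of squares. The allocation model has only pairwise interactions, and no skill interacts with itself.

We address them with two arguments.

**Bound the exponent: count solutions.** In activation coordinates, the Lagrangian contains a single transcendental function. Its flatness is controlled by the number of nearby solutions of perturbed stationarity equations. That number is $2^{O(n)}$, even at non-isolated points.

**Attain the order: chain conflicts.** Four conflicting skills hold two copies of a number and two copies of its reciprocal. Weak interactions between consecutive blocks then square a small deviation at each block.

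**Contributions.** ① We give an explicit convergence exponent for every trajectory, depending only on the number of skills that contend for context at the limit. ② We prove a lower bound of the same order $2^{\Theta(n)}$, attained from almost every initial allocation. ③ Both results cover Hedge, over a larger step range than the explicit range of Wei et al. The upper bound also tolerates decaying errors in the fitness.

## 2 Problem Setup

We work in the fixed allocation model of Wei et al. (2026).

### 2.1 Shares and Utility

An *instance* consists of a budget $C>0$, costs $c_1,\dots,c_n>0$, main effects $u\in\mathbb R^n$, and a symmetric matrix $\beta$ with zero diagonal. Put
$$a_i=C/c_i,\qquad a=\max_i a_i,\qquad G=\max_i\Big(|u_i|+\sum_j|\beta_{ij}|\Big).$$
We assume $G>0$, since otherwise nothing moves.

An allocation is a point $y=(y_0,\dots,y_n)$ of the probability simplex $\Delta$, where $y_0$ is unused capacity. Activations and utility are
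$$p_i=1-e^{-a_iy_i},\qquad U(y)=\widetilde U(p)=\sum_i u_ip_i+\frac12\sum_{i\ne j}\beta_{ij}p_ip_j .$$

**Fitness.** The partial derivatives of $U$ are $f_0=0$ and
$$f_i=a_i(1-p_i)g_i,\qquad g_i=u_i+\sum_j\beta_{ij}p_j .$$
Write $\bar f=\sum_{i=0}^n y_if_i$ and $\sigma^2=\sum_{i=0}^n y_i(f_i-\bar f)^2$.

**Equilibria.** A point is *stationary* if $\sigma=0$. It is a *KKT point* if also $f_i\le\bar f$ for every $i$. At a stationary point, a skill $i\ge1$ is *contending* if $f_i=\bar f$. Every skill with a positive share is contending.

### 2.2 Two Dynamics

The *flow* and the *Hedge* update are
$$\dot y_i=y_i(f_i-\bar f),\qquad\qquad y_i'=\frac{y_ie^{\eta f_i}}{\sum_j y_je^{\eta f_j}},\quad 0<\eta\le\frac1{aG}. \tag{1}$$
A *trajectory* $y(t)$ is an orbit of either one, with $\eta$ fixed. The explicit estimates in Theorem A.4 of Wei et al. certify ascent for
$$\eta\le\min\Big\{\frac1{4a^2(\|\beta\|_2+G)},\ \frac{\log2}{6aG}\Big\}.$$
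The range in (1) contains this one and is longer by a factor of at least $4a$.

### 2.3 One Exponent

Let $\nu_n$ be the infimum of the numbers $\nu>0$ such that every trajectory of every $n$-skill instance has a limit $y^*$ and satisfies
$$\|y(t)-y^*\|=O(t^{-1/\nu}).$$
Constants in asymptotic statements about $t$ may depend on the instance, the step size and the trajectory.

## 3 Convergence Exponents

We first bound the exponent from above, then allow estimated fitness, and finally construct a slow library. Appendix A contains the proofs.

### 3.1 Bounding the Exponent: Contending Skills

**Theorem 3.1 (explicit rate).** Every trajectory converges to a stationary point $y^*$, which is a KKT point if $y(0)$ is interior. Let $k$ be the number of contending skills at $y^*$. Put $b=2$ if all of them have positive shares and $b=5$ otherwise, and let
$$N=8(8k+5)^2\,b^k+1. \tag{2}$$
Then
$$\|y(t)-y^*\|=O\big(t^{-1/(N-2)}\big),\qquad U(y^*)-U(y(t))=O\big(t^{-N/(N-2)}\big).$$

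The limit need not be isolated, and it need not be a local maximum. Effects and costs enter the exponent only through $k$ and $b$ (Appendices A.2 and A.3).

### 3.2 Tolerating Errors: Estimated Fitness

**Theorem 3.2 (inexact updates).** Run Hedge with vectors $\widehat f^{(t)}$ such that $\|\widehat f^{(t)}-f(y(t))\|_\infty=O(t^{-\gamma})$ for some $\gamma>1$. The iterates converge to a stationary point $y^*$, which is a KKT point if $y(0)$ is interior. With $N$ as in (2),
$$\|y(t)-y^*\|=O\big(t^{-\min\{\gamma-1,\ 1/(N-2)\}}\big).$$

The errors may be biased or chosen adaptively, and individual steps may lower the utility.

### 3.3 Attaining the Order: A Slow Library

**Theorem 3.3 (slow allocation).** Fix $n\ge4$, any budget $C>0$ and any common cost $c>0$, and put $Q=2^{\lfloor n/4\rfloor+1}$. There are positive main effects $u$ and interactions $\beta$, with at most six nonzero entries per row, such that:

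1. $U$ has exactly one KKT point $y^*$. It is the global maximizer, and every interior trajectory converges to it.
2. For the flow, and for Hedge with each step size in (1), Lebesgue-almost every initial allocation gives
$$\|y(t)-y^*\|=\Theta\big(t^{-1/(Q-2)}\big),\qquad U(y^*)-U(y(t))=\Theta\big(t^{-Q/(Q-2)}\big).$$

With forty skills, for example, the distance to the optimum has order $t^{-1/2046}$. The cause is one curved and very flat ridge of $U$ (Appendices A.4 and A.5). Theorems 3.1 and 3.3 together give the main result.

**Corollary 3.4 (worst-case exponent).** For $n\ge4$,
$$2^{\lfloor n/4\rfloor+1}-2\ \le\ \nu_n\ \le\ 8(8n+5)^2\,5^n .$$
In particular, $\nu_n=2^{\Theta(n)}$.

**Sensitivity of the optimum.** The same ridge affects any method that maximizes an estimated model.

**Corollary 3.5 (perturbed effects).** In the instance of Theorem 3.3, lowering one specified main effect by a small $\delta>0$ moves every maximizer to distance $\Omega(\delta^{1/(Q-1)})$ from $y^*$.

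## 4 Conclusion and Limitations

Every trajectory of the skill ecosystem converges at a polynomial rate whose exponent can be bounded from the library size alone. The best such exponent is exponentially small in that size. This remains so with equal costs, sparse interactions, a unique KKT point and a random start. Utility meanwhile approaches its limit faster than $1/t$, so a flat utility curve does not show that the shares have settled.

**Limitations.** We determine $\log\nu_n$ only up to a constant factor. Our lower and upper bounds have bases $2^{1/4}$ and $5$, and the upper base drops to $2$ when no absent skill is contending. The multiplicative constants are not explicit, and the slow instances are specially constructed. Theorem 3.2 does not cover errors of order $t^{-1/2}$, which arise from a fixed number of episodes per round.

## AI Use Statement

An AI system produced the results, proofs and text of this paper.

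## A Theoretical Analysis

Sections A.1–A.3 prove the upper bounds, and Sections A.4–A.5 prove the lower bound. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. We write $A\asymp B$ for $\kappa B\le A\le KB$.

### A.1 Setup and One-Step Ascent

Following Akin (1979), write $y_i=x_i^2$ and regard $U$, $f$ and $\sigma$ as functions on the unit sphere. The spherical gradient of $U$ has coordinates $2x_i(f_i-\bar f)$ and norm $2\sigma$. Hence $\sigma$ is Lipschitz in $x$. The two dynamics become
$$\dot x_i=\tfrac12x_i(f_i-\bar f),\qquad x_i'=\frac{x_ie^{\eta f_i/2}}{\big(\sum_jx_j^2e^{\eta f_j}\big)^{1/2}} .$$
Let $T$ be either the time-one map of the flow or the Hedge map. It is analytic on the sphere and commutes with sign changes of the coordinates.

**Lemma A.1 (one step).** On the sphere,
$$U(Tx)-U(x)\ge\kappa\,\sigma(x)^2,\qquad \|Tx-x\|\le K\sigma(x). \tag{3}$$
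Moreover, $T$ is a local diffeomorphism on the interior of $\Delta$.

*Proof.* Along the flow, $\dot U=\sigma^2$ and $\|\dot x\|=\sigma/2$. Smoothness of the vector field gives $\|\ddot x\|\le K\|\dot x\|$. By Grönwall's inequality, $\sigma(x(t))\asymp\sigma(x(0))$ for $0\le t\le1$. Integration gives (3), and time-one maps are diffeomorphisms.

For Hedge we may assume that $y$ is interior, since (3) extends by continuity. The Hessian of $U$ satisfies
$$v^\top\nabla^2U\,v=\sum_{i\ne j}\beta_{ij}p_i'p_j'v_iv_j+\sum_ip_i''g_iv_i^2 .$$
Using $2|st|\le s^2+t^2$ and then $se^{-s}\le1/e$, we obtain
$$|v^\top\nabla^2U\,v|\le G\sum_{i\ge1}a_i^2\big(e^{-2a_iy_i}+e^{-a_iy_i}\big)v_i^2\le\frac{3aG}{2e}\sum_{i\ge0}\frac{v_i^2}{y_i}. \tag{4}$$
The last sum is the Hessian form of $\Psi(y)=\sum_iy_i\log y_i$. Taylor's formula therefore gives
$$U(y')-U(y)\ge\langle f,y'-y\rangle-aG\,\mathrm{KL}(y'\|y).$$
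The update rule gives $\eta\langle f,y'-y\rangle=\mathrm{KL}(y'\|y)+\mathrm{KL}(y\|y')$. Since $\eta aG\le1$, we conclude that $U(y')-U(y)\ge\mathrm{KL}(y\|y')/\eta$.

Put $z_i=\eta(f_i-\bar f)$, so that $\mathrm{KL}(y\|y')=\log\sum_iy_ie^{z_i}$. Because $|\eta f_i|\le1$, we have $|z_i|\le2$ and $\eta^2\sigma^2\le1$. On $[-2,2]$ we have $(1+z/2)^2\le e^z\le1+z+2z^2$. Consequently
$$\eta^2\sigma^2/5\le\log(1+\eta^2\sigma^2/4)\le\mathrm{KL}(y\|y')\le2\eta^2\sigma^2 .$$
Together with the Hellinger bound $\|\sqrt{y'}-\sqrt y\|^2\le\mathrm{KL}(y\|y')$, this proves (3).

Finally, $\nabla\Psi(y')=\nabla(\Psi+\eta U)(y)$, with gradients taken along the simplex. By (4), both $\Psi$ and $\Psi+\eta U$ have positive definite Hessians. Thus $y\mapsto y'$ is a local diffeomorphism. ∎

### A.2 An Explicit Gradient Inequality

A *Pfaffian chain* of order $r$ and degree $\alpha$ on a domain in $\mathbb C^d$ is a list of holomorphic functions $\phi_1,\dots,\phi_r$ such that each $\partial\phi_j/\partial z_i$ is a polynomial of degree at most $\alpha$ in $(z,\phi_1,\dots,\phi_j)$. We use the following published estimate. It allows the system at $\varepsilon=0$ to have non-isolated solutions.

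**Theorem A.2 (Gabrielov, 1995, Theorem 2.1; see also Gabrielov and Vorobjov, 2004).** Let $F_1(z,\varepsilon),\dots,F_d(z,\varepsilon)$ be holomorphic. Suppose that, for each fixed $\varepsilon$, the function $F_j$ is a polynomial of degree at most $q_j$ in $z$ and a fixed Pfaffian chain of order $r$ and degree $\alpha$, where $q_j\ge1$. The number of isolated solutions of $F(\cdot,\varepsilon)=0$, for $\varepsilon\ne0$, that converge to a given point of the domain as $\varepsilon\to0$ is at most
$$2^{r(r-1)/2}\,q_1\cdots q_d\,\big(\min\{d,r\}\alpha+q_1+\dots+q_d-d+1\big)^r .$$

The next lemma turns such a count into a gradient inequality. Comparing orders of vanishing on a normalized blow-up is the method of Lejeune-Jalabert and Teissier (2008). Bounding those orders by intersection numbers follows the idea of Ein and Lazarsfeld (1999).

**Lemma A.3 (from counts to exponents).** Let $\Phi$ be holomorphic near $z^*\in\mathbb C^d$, with $\Phi(z^*)=0$ and $\nabla\Phi(z^*)=0$. Let each $H_j$ be the product of $\partial_j\Phi$ with a nonvanishing holomorphic function. Consider all systems
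$$z_i=A_i\quad(i\in I),\qquad H_j(z)=\varepsilon B_j\quad(j\in J),\qquad |I|+|J|=d, \tag{5}$$
with constants $A_i,B_j$. Suppose that, for each such system, at most $M\ge1$ isolated solutions converge to any one point near $z^*$ as $\varepsilon\to0$. Then, near $z^*$,
$$|\Phi|^{M}\le K\max_j|H_j|^{M+1}.$$

*Proof.* Assume $\Phi\not\equiv0$. Take a ball $\mathcal B$ about $z^*$ so small that $\Phi$ vanishes on its critical set $Z=\{H=0\}$ in $\mathcal B$.

Take the closure in $\mathcal B\times\mathbb P^{d-1}$ of the graph of $z\mapsto[H(z)]$ over $\mathcal B\setminus Z$, and let $\mathcal X$ be its normalization. The projection $\pi:\mathcal X\to\mathcal B$ is proper and surjective, and it is biholomorphic over $\mathcal B\setminus Z$. The map $\mathcal X\to\mathcal B\times\mathbb P^{d-1}$ has finite fibres. We pull all functions back by $\pi$.

Work in the open set where the $l$-th homogeneous coordinate is nonzero. There every $H_j/H_l$ is holomorphic, and $\pi^{-1}(Z)=\{H_l=0\}$. We claim that $\Phi^M/H_l^{M+1}$ is holomorphic on this open set.

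A normal space is smooth outside codimension two, and holomorphic functions on it extend across analytic sets of codimension two (Grauert and Remmert, 1984). It therefore suffices to rule out a pole along each irreducible component $E$ of $\{H_l=0\}$. At a generic point $P$ of $E$, there are coordinates $(\tau,v)\in\mathbb C\times\mathbb C^{d-1}$ with $E=\{\tau=0\}$ and
$$H_l=\tau^\mu\cdot(\text{unit}),\qquad\mu\ge1 .$$

*The order of $\Phi$ is at least $\mu+1$.* Every $\partial_j\Phi$ is divisible by $\tau^\mu$. By the chain rule, so is $\partial_\tau(\Phi\circ\pi)$. Since $\Phi\circ\pi$ vanishes on $E$, it is divisible by $\tau^{\mu+1}$.

*The order $\mu$ is at most $M$.* The functions $z_i$ and $H_j/H_l$ define a map with finite fibres on $E$, so this map has rank $d-1$ at a generic $P$. We can thus choose the coordinates $v$ among these functions, say $z_i$ for $i\in I$ and $H_j/H_l$ for $j\in J\setminus\{l\}$, where $l\in J$.

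On the curve $v=v(P)$, the equation $H_l=\varepsilon$ has $\mu$ simple solutions with $\tau\ne0$, and they tend to $P$ as $\varepsilon\to0$. Their images under $\pi$ are distinct isolated solutions of a system (5) with $B_l=1$. These images tend to $\pi(P)$, so $\mu\le M$.

The order of $\Phi^M/H_l^{M+1}$ along $E$ is therefore at least $M(\mu+1)-(M+1)\mu=M-\mu\ge0$. This proves the claim.

The claim makes $|\Phi|^M/\max_j|H_j|^{M+1}$ locally bounded on $\mathcal X$. Since $\pi$ is proper, the ratio is bounded over a compact neighbourhood of $z^*$. ∎

**Proposition A.4 (utility gap and fitness variance).** Let $y^*$ be stationary and let $N$ be given by (2). For $y\in\Delta$ near $y^*$,
$$|U(y)-U(y^*)|^{1-1/N}\le K\sigma(y). \tag{6}$$

*Proof.* **Removing noncontending skills.** Near $y^*$, each noncontending skill has $|f_i-\bar f|\ge\kappa$. The total share of these skills is therefore at most $K\sigma(y)^2$. Delete these shares and renormalize to obtain $y^\circ$. As $U$ and $\sigma^2$ are Lipschitz in $y$,
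$$|U(y)-U(y^\circ)|\le K\sigma(y)^2,\qquad\sigma(y^\circ)\le K\sigma(y).$$
Since $N/(N-1)\le2$, inequality (6) at $y^\circ$ implies (6) at $y$. We may thus assume that the instance consists of the $k$ contending skills. The case $k=0$ is then trivial.

**The Lagrangian.** Let $h(p)=1+\sum_ia_i^{-1}\log(1-p_i)$, which equals $y_0$ on $\Delta$. Define
$$\Phi=\widetilde U(p)-U(y^*)+\lambda\big(h(p)-w_0^2\big).$$
Then
$$\frac{\partial\Phi}{\partial p_i}=\frac{f_i-\lambda}{a_i(1-p_i)},$$
where $f_i$ is a polynomial of degree at most two in $p$. We use $d=k+2$ complex variables, chosen as follows.

- If $b=2$, use $(w_0,p_1,\dots,p_k,\lambda)$ and put $H_i=f_i-\lambda$.
- If $b=5$, use $(w_0,w_1,\dots,w_k,\lambda)$ with $p_i=w_i^2$, and put $H_i=w_i(f_i-\lambda)$.

In both cases put $H_0=w_0\lambda$ and $H_{k+1}=h-w_0^2$. Up to nonvanishing factors, the $H_j$ are the partial derivatives of $\Phi$.

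Associate with $y$ the point given by $w_0=\sqrt{y_0}$, $p=p(y)$, $w_i=\sqrt{p_i}$ and $\lambda=\bar f(y)$. At that point,
$$\Phi=U(y)-U(y^*),\qquad H_{k+1}=0,\qquad\max_j|H_j|\le K\sigma(y). \tag{7}$$
For $b=2$, the last bound holds because the skill shares are bounded below near $y^*$. For $b=5$, it follows from $p_i\le a_iy_i$. In particular, $y^*$ gives a critical point $z^*$ with $\Phi(z^*)=0$.

**The count.** Near $z^*$, let $\phi_1=\prod_i(1-p_i)^{-1}$ and $\phi_2=h$. Their derivatives are
$$\frac{\partial\phi_1}{\partial p_i}=\phi_1^2\prod_{j\ne i}(1-p_j),\qquad\frac{\partial\phi_2}{\partial p_i}=-\frac{\phi_1}{a_i}\prod_{j\ne i}(1-p_j).$$
In either set of variables, they form a Pfaffian chain of order two and degree at most $2k+1$.

With respect to this chain, the $H_j$ have degrees at most $2,b,\dots,b,2$. A system (5) replaces some of them by linear functions, so the same degree bounds apply. Theorem A.2 bounds its number of converging isolated solutions by
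$$2\cdot4b^k\,\big(2(2k+1)+(5k+4)-(k+2)+1\big)^2=8b^k(8k+5)^2=N-1 .$$
Lemma A.3 with $M=N-1$, combined with (7), gives (6). ∎

### A.3 Convergence Rates

The passage from (6) to a rate is Łojasiewicz's argument, in the discrete form of Attouch and Bolte (2009). We include it in order to track the errors.

**Lemma A.5 (rates under perturbation).** Let $x_t=\sqrt{y(t)}$ satisfy $\|x_{t+1}-Tx_t\|=O(t^{-\gamma})$ with $\gamma>1$. Every limit point $x^*$ is stationary. Suppose that (6) holds at $x^*$ for some $N>2$, and put $N'=\max\{N,\,2+1/(\gamma-1)\}$. Then
$$\|x_t-x^*\|=O\big(t^{-1/(N'-2)}\big),\qquad|U(x^*)-U(x_t)|=O\big(t^{-N'/(N'-2)}\big).$$

*Proof.* Write $\sigma_t=\sigma(x_t)$. By (3) and the Lipschitz property, $\sigma(Tx_t)\le K\sigma_t$. Taylor expansion on the sphere at $Tx_t$ shows that the perturbation changes $U$ by $O(\sigma_tt^{-\gamma}+t^{-2\gamma})$. With (3) and Young's inequality, this gives
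$$U(x_{t+1})-U(x_t)\ge\kappa\sigma_t^2-Kt^{-2\gamma},\qquad\|x_{t+1}-x_t\|\le K(\sigma_t+t^{-\gamma}). \tag{8}$$
As $U$ is bounded, $\sum_t\sigma_t^2<\infty$ and $U(x_t)$ converges. Hence $x^*$ is stationary and $U(x_t)\to U(x^*)$.

Inequality (6) remains true with $N'$. The bounds (8) remain true with $\gamma'=(N'-1)/(N'-2)\le\gamma$. Define
$$\tau_t=\sigma_t+t^{-\gamma'},\qquad\delta_t=U(x^*)-U(x_t)+K_0t^{1-2\gamma'} .$$
For large $K_0$, (8) gives $\delta_t-\delta_{t+1}\ge\kappa\tau_t^2$. Thus $\delta_t$ is positive and decreases to zero.

Since $(2\gamma'-1)(1-1/N')=\gamma'$, we have $\delta_t^{1-1/N'}\le K\tau_t$ whenever $x_t$ lies in a fixed small ball about $x^*$. At such times, concavity yields
$$\delta_t^{1/N'}-\delta_{t+1}^{1/N'}\ge\frac{\delta_t-\delta_{t+1}}{N'\delta_t^{1-1/N'}}\ge\kappa\tau_t\ge\kappa\|x_{t+1}-x_t\| .$$
Start at a time when $x_t$ is close to $x^*$ and $\delta_t$ is small. Summing the last inequality shows that the sequence stays in the ball and has finite length. It therefore converges to $x^*$, with $\|x_t-x^*\|\le K\delta_t^{1/N'}$.

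Put $\vartheta=1-2/N'$. Eventually $\delta_t-\delta_{t+1}\ge\kappa\delta_t^{1+\vartheta}$. Convexity gives $\delta_{t+1}^{-\vartheta}-\delta_t^{-\vartheta}\ge\kappa\vartheta$, so $\delta_t=O(t^{-N'/(N'-2)})$. Both bounds follow, because $2\gamma'-1=N'/(N'-2)$. ∎

*Proof of Theorems 3.1 and 3.2.* An error $O(t^{-\gamma})$ in the fitness changes the Hedge step on the sphere by $O(t^{-\gamma})$. An exact trajectory, sampled at integer times, satisfies the hypothesis of Lemma A.5 for every $\gamma$. Proposition A.4 and Lemma A.5 now give convergence and the stated rates at integer times.

For the flow, $U$ is monotone, and Grönwall's inequality at the equilibrium $y^*$ gives
$$\|y(t)-y^*\|\asymp\|y(\lfloor t\rfloor)-y^*\|. \tag{9}$$
The rates thus hold at all times.

The KKT property follows as in Proposition A.3 of Wei et al. The logarithmic growth rate of a positive share tends to $f_i(y^*)-\bar f(y^*)$, multiplied by $\eta$ in the case of Hedge. Shares are bounded, so this limit cannot be positive. ∎

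### A.4 Constructing the Slow Library

First let $n=4m$, and put $a=C/c$ and $\rho=a/(4m)$. The affine coordinates $\xi_i=\rho-ay_i$ identify $\Delta$ with
$$\mathcal K=\Big\{\xi\in\mathbb R^{4m}:\ \xi_i\le\rho,\ \sum_i\xi_i\ge0\Big\}.$$
They satisfy $\sum_i\xi_i=ay_0$ and $e^{\xi_i}=e^\rho(1-p_i)$.

Divide the skills into $m$ blocks of four. Name the four values $e^{\xi_i}$ in block $j$ as $X_j,R_j,X_j',R_j'$. With $X_{m+1}=X_{m+1}'=1$, define
$$\ell_j=(X_{j+1}-1)-(X_j+R_j-2),\qquad\ell_j'=(X_{j+1}'-1)-(X_j'+R_j'-2),$$
and
$$W=\sum_{j=1}^m\Big[(X_j+X_j')(R_j+R_j')-4\Big]+\varepsilon\sum_{j=1}^m\ell_j\ell_j' . \tag{10}$$

The two factors of each product involve disjoint sets of skills. Hence $W$ is a quadratic polynomial in $p$ without square terms, and $U=\text{const}-W$ is an instance of the model. Its main effects are $2e^{2\rho}+O(\varepsilon)$, which are positive for small $\varepsilon$.

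The skill $X_j$ interacts only with $R_j,R_j',X_j',X_{j+1}',X_{j-1}',R_{j-1}'$. The skill $R_j$ interacts only with $X_j,X_j',R_j',X_{j+1}'$. The primed skills are symmetric, so every row of $\beta$ has at most six nonzero entries.

**Lemma A.6 (one KKT point).** For all sufficiently small $\varepsilon>0$, the only KKT point is $\xi=0$. Consequently, $W\ge0$ on $\mathcal K$, with equality only at $0$.

*Proof.* At a KKT point $\xi$, the derivative of $W$ in every feasible direction is nonnegative. All constants in this proof are independent of $\varepsilon$. On $\mathcal K$, the variables $X_j,R_j,X_j',R_j'$ are bounded above and bounded away from zero.

**The two copies agree.** Let $S$ exchange primed and unprimed coordinates. It preserves $W$ and $\mathcal K$. Put $v=S\xi-\xi$.

In each block, $v$ has entries $(\alpha,-\alpha)$ on $(X,X')$ and $(\chi,-\chi)$ on $(R,R')$, for some $\alpha,\chi$. The block contributes four exponentials to the first sum in (10), and their exponents have derivatives $\pm\alpha\pm\chi$ in direction $v$. Thus
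$$v^\top\nabla^2W\,v\ge(\kappa-K\varepsilon)\|v\|^2\quad\text{on }\mathcal K .$$
If $v\ne0$ and $\varepsilon$ is small, then $W$ is strictly convex on the segment from $\xi$ to $S\xi$ and has equal values at its ends. Its initial derivative is negative, a contradiction.

Hence $S\xi=\xi$. From now on we use only symmetric variations, along which
$$W=4\sum_j(X_jR_j-1)+\varepsilon\sum_j\ell_j^2 .$$

**The products are nearly one.** Put $d_j=\log(X_jR_j)$ and $\Lambda=\max_j|\ell_j|$. Feasibility gives $\sum_jd_j\ge0$.

Compare $\xi$ with the feasible point defined by $\bar X_j=\max\{X_j,e^{-\rho}\}$ and $\bar R_j=1/\bar X_j$. Since $\log X_j\ge d_j-\rho$, each $\xi$-coordinate in block $j$ changes by at most $2|d_j|$. Along this direction, $d_j$ has derivative $-d_j$. The KKT condition gives
$$0\le-4\sum_je^{d_j}d_j+K\varepsilon\Lambda\|d\| .$$
On the other hand, $\sum_je^{d_j}d_j\ge\sum_j(e^{d_j}-1)d_j\ge\kappa\|d\|^2$. Therefore
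$$X_jR_j=1+O(\varepsilon\Lambda). \tag{11}$$
If $\Lambda=0$, then $R_j=1/X_j$. The equation $\ell_m=0$ forces $X_m=1$, and downward induction gives $\xi=0$. It remains to exclude $\Lambda>0$.

**A sign condition.** Put $D_j=X_j-R_j$ and $\ell_0=0$. Moving $(\log X_j,\log R_j)$ in direction $(-D_j,D_j)$ is feasible, because it preserves their sum and raises only the smaller one. The KKT condition in this direction is
$$D_jX_j\ell_{j-1}\le D_j^2\ell_j\qquad(1\le j\le m). \tag{12}$$

**Excluding a nonzero residual.** Suppose that KKT points with $\Lambda>0$ exist along a sequence $\varepsilon\to0$. Write $V_j=X_j-1$ and $\theta_j=X_j+R_j-2$.

Pass to a subsequence on which $\ell_j/\Lambda$, $V_j/\Lambda$ and $\theta_j/\Lambda$ have limits $\hat\ell_j\in[-1,1]$ and $\hat V_j,\hat\theta_j\in[-\infty,\infty]$. Then
$$\hat V_{j+1}=\hat\ell_j+\hat\theta_j,\qquad\hat V_{m+1}=0,\qquad\max_j|\hat\ell_j|=1 .$$
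By (11),
$$X_j\theta_j=V_j^2+o(\Lambda),\qquad X_jD_j=(X_j+1)V_j+o(\Lambda).$$
Since $\Lambda$ is bounded, these identities have three consequences:

- $\hat\theta_j\ge0$;
- $\hat\theta_j>0$ implies $\hat V_j\ne0$;
- if $\hat V_j\ne0$, then $D_j$ eventually has the sign of $\hat V_j$.

First, $\hat\ell_j\le0$ for all $j$. Indeed, $\hat\ell_m=-\hat\theta_m\le0$. If $\hat\ell_j>0$ with $j<m$, then $\hat V_{j+1}>0$, so $D_{j+1}>0$. By (12), $X_{j+1}\ell_j\le D_{j+1}\ell_{j+1}$, and thus $\hat\ell_{j+1}>0$. Repeating this contradicts $\hat\ell_m\le0$.

Second, $\hat V_j\ge0$ for $2\le j\le m$. Otherwise $\hat\ell_{j-1}<0$ and $D_j<0$. But then (12) and $\hat\ell_j\le0$ give $X_j\ell_{j-1}\ge D_j\ell_j\ge-o(\Lambda)$, a contradiction.

Finally, choose $q$ with $\hat\ell_q=-1$. Then $\hat\theta_q=\hat V_{q+1}+1>0$. For $2\le j\le q$, positivity of $\hat\theta_j$ implies $\hat V_j>0$, and hence $\hat\theta_{j-1}=\hat V_j-\hat\ell_{j-1}>0$. By downward induction, eventually $D_2,\dots,D_q>0$ and $D_1\ne0$. Now (12) gives $\ell_1\ge0$, and then successively $\ell_2,\dots,\ell_q\ge0$. This contradicts $\hat\ell_q=-1$.

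So no point other than $0$ is a KKT point. A minimizer of $W$ exists and is a KKT point, so it equals $0$, where $W=0$. ∎

Let $y^*$ be the allocation with $\xi=0$, let $x^*=\sqrt{y^*}$, and recall that $Q=2^{m+1}$.

**Lemma A.7 (a flat ridge).** For each sufficiently small $\varepsilon>0$, there are analytic coordinates $(\zeta,s)\in\mathbb R^{4m-1}\times\mathbb R$ on the sphere, centred at $x^*$, in which
$$W=\|\zeta\|^2+s^Q,\qquad|s|\le K\|y-y^*\| . \tag{13}$$

*Proof.* Let $\mathcal M$ be the subspace of $\xi$-space on which $X_j=X_j'=e^{s_j}$ and $R_j=R_j'=e^{-s_j}$. Decompose $\xi$ into its projection on $\mathcal M$, with coordinates $s_1,\dots,s_m$, and an orthogonal part $\xi^\perp$.

The first sum in (10) consists of $4m$ terms $e^z-1$, where each $z$ is a sum of two coordinates of $\xi$. These linear forms $z$ vanish simultaneously exactly on $\mathcal M$, and they add up to $2\sum_i\xi_i=2ax_0^2$. Near $0$, the first sum is therefore
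$$2ax_0^2+\sum(e^z-1-z)\ \asymp\ x_0^2+\|\xi^\perp\|^2 .$$

Both $\ell_j$ and $\ell_j'$ equal $\bar\ell_j+O(\|\xi^\perp\|)$, where
$$\bar\ell_j=e^{s_{j+1}}-1-2(\cosh s_j-1),\qquad s_{m+1}=0 .$$
It follows that
$$\tfrac12\|\bar\ell\|^2-K\|\xi^\perp\|^2\le\sum_j\ell_j\ell_j'\le2\|\bar\ell\|^2+K\|\xi^\perp\|^2 .$$
For fixed small $\varepsilon$, we obtain $W\asymp x_0^2+\|\xi^\perp\|^2+\|\bar\ell\|^2$.

Write $\xi^\perp=\xi^\circ+\rho x_0^2\mathbf 1$ with $\xi^\circ\perp\mathbf 1$. Then $(x_0,\xi^\circ,s_1,\dots,s_m)$ are analytic coordinates at $x^*$. For $j<m$, the linear part of $\bar\ell_j$ is $s_{j+1}$. We may therefore use instead $s_1$ and
$$\zeta^0=(x_0,\xi^\circ,\bar\ell_1,\dots,\bar\ell_{m-1}).$$
On the curve $\zeta^0=0$, we have $s_{j+1}\sim s_j^2$ for $j<m$, and so $\bar\ell_m\sim-s_1^{2^m}$. Leaving the curve changes $\bar\ell_m$ by $O(\|\zeta^0\|)$. Hence
$$W\asymp\|\zeta^0\|^2+s_1^Q . \tag{14}$$

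In particular, the Hessian of $W$ in $\zeta^0$ is positive definite. The analytic Morse lemma with parameter $s_1$ gives $W=\|\zeta\|^2+\varphi(s_1)$. Here $\varphi(s_1)$ is the local minimum over $\zeta^0$, so $\varphi(s_1)\asymp s_1^Q$ by (14). Put $s=s_1(\varphi(s_1)/s_1^Q)^{1/Q}$. Since $s_1$ is linear in $y-y^*$, both statements in (13) follow. ∎

### A.5 Slow Trajectories

*Proof of Theorem 3.3.* First let $n=4m$, and fix $\varepsilon$ small enough for Lemmas A.6 and A.7 and for positivity of $u$. Part 1 follows from Lemma A.6 and Theorem 3.1. By (9) and monotonicity of $U$, it suffices to prove part 2 at integer times.

**Upper bound.** Since $2\sigma$ is the norm of the spherical gradient, (13) gives
$$\sigma^2\asymp\|\zeta\|^2+s^{2Q-2}. \tag{15}$$
Thus $W^{1-1/Q}\le K\sigma$ near $x^*$. Lemma A.5 with $N=Q$ gives both upper bounds.

**Two possible speeds.** By (3) and (15), there is a constant $\kappa_0\in(0,1)$, independent of the trajectory, such that near $x^*$
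$$W_{t+1}\le W_t-\kappa_0\|\zeta_t\|^2=(1-\kappa_0)W_t+\kappa_0s_t^Q,\qquad|s_{t+1}-s_t|\le K\sqrt{W_t}. \tag{16}$$
Suppose that $W_t\ge2s_t^Q$ for all large $t$. Then eventually $W_{t+1}\le(1-\kappa_0/2)W_t$. Hence $\|x_t-x^*\|=O(\omega^t)$ for a constant $\omega<1$ independent of the trajectory. Call such an interior trajectory *fast*.

Any other interior trajectory has $W_t<2s_t^Q$ at arbitrarily late times. At such times, (16) and $Q\ge4$ give $s_{t+1}=s_t(1+o(1))$. If the time is late enough, then
$$W_{t+1}<(2-\kappa_0)s_t^Q\le2s_{t+1}^Q .$$
By induction, $W_t<2s_t^Q$ for all $t\ge t_0$. In particular, $s_t\ne0$ and $s_{t+1}/s_t\to1$. Increase $t_0$ so that $|s_t|\le2|s_{t+1}|$ for $t\ge t_0$.

For $t_0\le r<t$, inequality (3) and Cauchy–Schwarz give
$$|s_t-s_r|\le K\sum_{i=r}^{t-1}\sigma_i\le K\sqrt{(t-r)W_r}\le K\sqrt t\,|s_r|^{Q/2}.$$
For large $t$, let $r\in[t_0,t)$ be the last time with $|s_r|>2|s_t|$. Such a time exists because $s_t\to0$. Then $|s_r|\le4|s_t|$ and $|s_t-s_r|\ge|s_t|$. It follows that $|s_t|\le K\sqrt t\,|s_t|^{Q/2}$, that is,
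$$|s_t|\ge\kappa\,t^{-1/(Q-2)} .$$
By (13), both lower bounds hold for every interior trajectory that is not fast.

**Fast trajectories have measure zero.** Let $A=DT(x^*)$. On the curve $\zeta=0$, (3) and (15) give $\|Tx-x\|=O(|s|^{Q-1})$. Hence $1$ is an eigenvalue of $A$.

Increase $\omega<1$ beyond the moduli of all eigenvalues inside the open unit disc. Split the tangent space into the spectral subspace $E^-$ for those eigenvalues and the complementary spectral subspace $E^+\ne0$. Choose norms in which $A$ expands $E^+$ by a factor greater than $\omega$ and has norm less than $\omega$ on $E^-$.

In local coordinates, $T-A$ has an arbitrarily small Lipschitz constant on a sufficiently small ball. Consider two orbits that stay in this ball, and suppose that their difference $v$ satisfies $\|v^+\|>\|v^-\|$. This inequality persists, and $\|v^+\|$ is multiplied at every step by at least a fixed factor greater than $\omega$. The two orbits therefore cannot both converge at rate $O(\omega^t)$.

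The points whose orbits stay in the ball and converge at that rate thus lie on a Lipschitz graph over a subset of $E^-$. This is a null set. Every fast trajectory eventually enters it. By Lemma A.1, preimages of null sets under $T$ are null in the interior of $\Delta$. The initial points of fast trajectories therefore form a null set.

**Other library sizes.** For general $n$, take $m=\lfloor n/4\rfloor$ and add $n-4m$ skills of cost $c$, each with no interactions and a small main effect $u_*>0$. We check that the two lemmas and the argument above survive this addition.

Take $\varepsilon$ small and then $u_*$ small. The added skills have fitness at most $au_*$. Let $y_+$ be their total share plus $y_0$, so that $\sum_{i\le4m}\xi_i=ay_+\ge0$. Some one of the $4m$ forms $z$ is then nonnegative, so some original skill has fitness at least $a-K\varepsilon\ge a/2$. If $u_*<1/2$, every KKT point therefore has $y_+=0$. Its original coordinates then form a KKT point of the $4m$-skill instance, so Lemma A.6 gives uniqueness.

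In Lemma A.7, the term $2ax_0^2$ becomes
$$2ay_+-u_*\sum_{i>4m}p_i\ \asymp\ y_+=x_0^2+\sum_{i>4m}x_i^2 .$$
The added square-root coordinates simply join $\zeta^0$, and $\xi^\perp=\xi^\circ+\rho y_+\mathbf 1$. Thus (13) holds for $W=U(y^*)-U$ with $\zeta\in\mathbb R^{n-1}$, and the rest of the proof is unchanged. ∎

*Proof of Corollary 3.5.* Lower the main effect of skill $X_1$ by $\delta$. Up to a constant, this replaces $W$ by $W-\delta e^{-\rho}(X_1-1)$.

On the curve $\zeta^0=0$, we have $W\le Ks_1^Q$ and $X_1-1\ge s_1$. Taking $s_1$ to be a small multiple of $\delta^{1/(Q-1)}$ shows that the new minimum is at most $-\kappa\delta^{Q/(Q-1)}$. Since $W\ge0$, every minimizer has $X_1-1\ge\kappa\delta^{1/(Q-1)}$. The claim follows because $X_1$ is Lipschitz in $y$ and equals $1$ at $y^*$. ∎

## B Related Work

**Skill ecosystems.** The model, the ascent identity and the KKT property of convergent interior trajectories are due to Wei et al. (2026). They also bound the gain of a single Hedge step, with exact or estimated fitness. Theorems 3.1 and 3.2 replace these one-step and limit-point statements by rates for the whole trajectory.

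**Selection and mirror descent.** For quadratic potentials, convergence of selection dynamics goes back to Lyubich, Maistrovskii and Olkhovskii (1980) and to Losert and Akin (1983). The former also give a polynomial rate whose exponent does not depend on the dimension. Theorem 3.3 shows that saturating activations destroy this independence. Chen and So (2026), Chen, Fan and So (2026), and Salek and Hayashi (2026) apply Łojasiewicz-type inequalities after a change of variables to prove convergence of iterates. We do not claim that qualitative conclusion as new. Our contribution is the explicit exponent and the proof that its exponential order is necessary. Lemma A.1 uses the relative-smoothness argument of Bauschke, Bolte and Teboulle (2017).

**Effective Łojasiewicz inequalities.** Gwoździewicz (1999) and D'Acunto and Kurdyka (2005) bound exponents for polynomials. Gabrielov (1995) obtains effective Łojasiewicz inequalities for general Pfaffian functions from the estimate quoted as Theorem A.2. In our application, the chain has order two and all equations have bounded degree, which keeps the base of the exponential constant. Elhishi, Roux and d'Aspremont (2026) determine worst-case exponents for another structured family, deep matrix factorization.

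**Hard instances.** Repeated squaring is the classical source of large Łojasiewicz exponents; see Kollár (1999). Expressing arithmetic through addition and inversion is familiar from Abrahamsen, Adamaszek and Miltzow (2018). The construction (10) realizes these ideas with pairwise effects and one budget constraint, without creating further KKT points. Anagnostides et al. (2026) prove exponential and doubly exponential lower bounds on the time that regularized learning needs to approach equilibrium in potential games. Their bounds concern the time to reach an approximate equilibrium, whereas Theorem 3.3 concerns the asymptotic exponent of the iterates.
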